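# How Large Must a Subsample Be? Fixed-Domain Limits of Design-based Subsampling for Computer Experiment Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process models for large computer experiments are often fitted on many subsamples, and the fits are averaged. We study what any such method can achieve on a fixed region, for a separable Matérn process of half-integer smoothness $\nu$ observed on a random Latin hypercube with $n$ runs and $d$ inputs. Suppose each subsample has at most $m$ runs and gives an estimator of the covariance parameters with mean squared error $\rho\in[1/m,1]$. Over all subsampling plans and all estimators, the smallest mean squared error of the average is
$$n^{-1}+m^{-1}(m\rho)^{-1/(2\nu)},$$
up to a factor $(n/m)^{2/d}n^{o(1)}$. Hence, for $d\ge3$, estimators that are accurate on their own subsamples need $m=n^{1-o(1)}$ to reach the full-data rate. Deliberately noisy ones reach it with $m=n^{2\nu/(2\nu+1)}$, which is $\sqrt n$ for the exponential correlation. The same size suffices for greedy local kriging. For both tasks, no smaller exponent works in all dimensions. For averaged maximum likelihood estimators of the variance, we find the optimal rate in every dimension, up to logarithms.

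## 1 Introduction

An expensive simulator is usually emulated by a Gaussian process (GP) with a separable correlation function, fitted to runs from a Latin hypercube design (LHD; McKay et al., 1979). Such a design has no Kronecker structure, and factorizing the correlation matrix costs $O(n^3)$ operations. A popular remedy is to work with subsamples.

Subsampling methods fall broadly into two groups. The first averages estimators over subsamples. Liu (2014) introduced the LHD-based block bootstrap, which was developed by Zhao et al. (2018) and He and Hung (2022) and applied to millions of runs by Sun et al. (2019). The second group conditions each prediction on a selected subset (Vecchia, 1988; Gramacy and Apley, 2015; Huan et al., 2023; Vakayil and Joseph, 2024). The basic question for both is how small the subsamples can be before accuracy is lost.

Existing theory does not answer this question in the usual setting of a computer experiment. The results of Liu (2014) assume a growing region, and the fixed-domain case is left open there. Fixed-domain likelihood theory for separable Matérn models concerns complete lattices (Ying, 1993; van der Vaart, 1996; Loh, 2005). Bachoc et al. (2019) treat pairwise likelihood on the line. Conditioning sets of polylogarithmic size suffice for Green's functions of elliptic operators (Schäfer et al., 2021; Kang et al., 2024), but separable correlations are not of this type, and their screening effect can fail (Stein, 2011). We know of no earlier bound for separable models that covers every choice of subsamples. Nor do we know a proof that polynomially smaller subsamples of an LHD can attain the full-data rates.

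This paper supplies both. The lower bounds rest on the fact that all small subsamples, however chosen, observe nearly the same low-dimensional part of the process. The upper bounds rest on a reconstruction formula whose weights have total absolute size $n^{o(1)}$, so that it survives random thinning.

Section 2 describes the model and the subsampling schemes. Section 3 states the asymptotic results, and Section 4 gives the estimator that attains the upper bound. Examples and discussion follow in Sections 5 and 6. All proofs are in Section 7.

## 2 Gaussian process modeling using subsamples

### 2.1 Gaussian process models and Latin hypercube designs

Fix an integer $r\ge1$ and put $\nu=r-1/2$. The Matérn correlation is
$$\psi_\theta(t)=\int e^{i\omega t}\,c_r\theta^{2\nu}(\theta^2+\omega^2)^{-r}d\omega,\qquad \psi_\theta(0)=1 .$$
It equals $e^{-\theta|t|}$ times a polynomial of degree $r-1$ in $\theta|t|$, and it is positive and decreasing in $\theta|t|$. The case $r=1$ is the exponential correlation used by Liu (2014). We assume the following conditions.

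**(A1)** $Y$ is a zero-mean GP on $[0,1]^d$, $d\ge2$, with covariance $\sigma^2\prod_{j=1}^d\psi_{\theta_j}(x_j-x_j')$.

**(A2)** $\phi=(\sigma^2,\theta_1,\dots,\theta_d)$ lies in a compact box $\Theta\subset(0,\infty)^{d+1}$ with nonempty interior.

**(A3)** The inputs $x_1,\dots,x_n$ form a random LHD independent of $Y$. That is, $x_{ij}=(\pi_j(i)-U_{ij})/n$, with independent uniform permutations $\pi_j$ and independent uniform $U_{ij}\in(0,1)$. We observe $Y_i=Y(x_i)$.

**(A4)** The subsample size $m=m_n$ satisfies $n^{a_0}\le m\le n$ for some fixed $a_0>0$.

We omit a linear trend in (A1), since its coefficients cannot be estimated consistently on a fixed region. The number $m$ is only an upper limit, so our lower bounds also cover smaller subsamples.

### 2.2 Subsampling schemes

A *scheme* of size $m$ is a finite list $(p_b,S_b,T_b)$. The $p_b$ are positive probabilities summing to one, $S_b$ is a set of at most $m$ runs, and $T_b$ is any measurable function of $Y_{S_b}=(Y_i)_{i\in S_b}$. The list may depend on the whole design in any way, but not on the responses. The pairs $(p_b,S_b)$ form the *plan*, and the final estimator is $\bar T=\sum_bp_bT_b$.

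For a component $\phi_j$ of $\phi$, define
$$\text{replicate risk}=\sup_{\phi\in\Theta}\sum_bp_bE_\phi(T_b-\phi_j)^2,\qquad \text{risk}=\sup_{\phi\in\Theta}E_\phi(\bar T-\phi_j)^2 .$$
Replacing $\bar T$ by the mean of $B$ random replicates adds at most (replicate risk)$/B$ to the risk.

The LHD-based block bootstrap is one such plan. It cuts each axis into $q$ equal intervals, selects $q$ of the $q^d$ cubes by a random Latin hypercube, and keeps the runs in those cubes. Its expected subsample size is $n/q^{d-1}$.

## 3 Asymptotic properties

### 3.1 Notations

Risks and variances are conditional on the design. "With high probability" means with probability tending to one over the design. We write $\ell=\log n$. Positive constants $c,C$ depend only on $d,r,\Theta,a_0$, and $L$ denotes a nonrandom factor of size $n^{o(1)}$. All three may change from line to line.

### 3.2 Averages of arbitrary subsample estimators

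Our main result relates the risk of the average to the risk of its replicates.

**Theorem 3.1** *Under (A1)–(A4), the following hold with high probability.*

*(a) Let $1/m\le\rho\le n$. For each component of $\phi$, every scheme of size $m$ with replicate risk at most $\rho$ has risk at least*
$$\ell^{-C}\Big\{n^{-1}+(m/n)^{2/d}\,m^{-1}(m\rho)^{-1/(2\nu)}\Big\}.$$
*This remains true if the other components are known.*

*(b) Let $1/m\le\rho\le1$. The scheme in Section 4 has size $m$. For every component of $\phi$, it has replicate risk at most $L\rho$ and risk at most*
$$L\Big\{n^{-1}+m^{-1}(m\rho)^{-1/(2\nu)}\Big\}.$$

The full-data risk is therefore $n^{-1+o(1)}$. If the replicates have the parametric risk $\rho=L/m$, averaging gains at most a factor $L(n/m)^{2/d}$. For $d\ge3$, the full-data rate then requires $m=n^{1-o(1)}$. With $\rho=1$, it is attained at $m=n^{2\nu/(2\nu+1)}$.

### 3.3 Averages of subsample MLEs

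Suppose $\theta$ is known, and let $R_S$ be the correlation matrix of $Y_S$. The maximum likelihood estimator (MLE) from a nonempty subsample is $\hat\sigma_S^2=Y_S^TR_S^{-1}Y_S/|S|$. For this estimator we obtain the exact exponent in every dimension.

**Theorem 3.2** *Under (A1)–(A4), the following hold with high probability.*

*(a) Let $V$ be the infimum of $\operatorname{Var}(\sum_bp_b\hat\sigma^2_{S_b})$ over all plans of size $m$. Then*
$$\ell^{-C}\{m^{-2}+m^{-1}(m/n)^{1/d}\}\le V\le C\{m^{-2}+m^{-1}(m/n)^{1/d}\}.$$
*The upper bound is attained by taking each subsample from a single cube.*

*(b) For the LHD-based block bootstrap with $n/q^{d-1}=m$, with empty subsamples discarded, the variance is at least $\ell^{-C}/m$.*

One replicate already has variance $2\sigma^4/|S|$. Thus averaging all LHD-based block replicates gains at most a power of $\log n$. The cause is univariate stratification: every replicate sees each axis at the same resolution.

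### 3.4 Prediction from a subsample

Let $x_0$ be uniform on $[0,1]^d$ and independent of everything else. We regard it as part of the design. Let $v(S)=\operatorname{Var}\{Y(x_0)\mid Y_S\}$.

**Theorem 3.3** *Under (A1)–(A4), the following hold with high probability.*

*(a) Every $S$ with $|S|\le m$ satisfies*
$$v(S)\ge\ell^{-C}\{n^{-2\nu}+(m/n)^{4\nu/d}m^{-2\nu-1}\}.$$

*(b) Start with the first $\lfloor m/2\rfloor$ runs. Then, $\lfloor m/2\rfloor$ times, add the run that most reduces $v$. The resulting set satisfies*
$$v(S)\le L\{n^{-2\nu}+m^{-2\nu-1}\}.$$

*(c) The $m$ nearest neighbors of $x_0$ give $v(S)\ge\ell^{-C}\{m^{-1}(m/n)^{1/d}\}^{2\nu}$.*

The rule in (b) is the variance reduction criterion of Gramacy and Apley (2015), applied with a global starting set and with all runs as candidates. By (c), restricting the candidates to the $n^{1-\delta}$ nearest runs loses a power of $n$.

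Define
$$\alpha_d=\frac{2\nu(d-2)}{(2\nu+1)d-4\nu},\qquad \alpha_\infty=\lim_{d\to\infty}\alpha_d=\frac{2\nu}{2\nu+1}.$$
For prediction, and for estimation with replicate risk $n^{o(1)}$, the smallest exponent $\alpha$ for which $m=n^\alpha$ gives the full-data rate lies in $[\alpha_d,\alpha_\infty]$. A lower bound for likelihood approximation also follows.

**Corollary 3.1** *Assume (A1)–(A3), $d\ge3$ and $0<\alpha<\alpha_d$. There is $c_\alpha>0$ such that, with high probability, every Vecchia approximation $\hat P$ to the law $P_\phi$ of the data, with any ordering and any conditioning sets of size at most $n^\alpha$, has $\mathrm{KL}(P_\phi\|\hat P)\ge c_\alpha n\log n$.*

## 4 Algorithm

Lemma 7.2 constructs from the design a linear reconstruction $I_MY(x)=\sum_{i\le M}w_i^M(x)Y_i$ and a factor $L_0=n^{o(1)}$. We use it to estimate high-frequency contrasts.

Let $\zeta$ be the $r$th derivative of a nonzero smooth function supported in $(0,1)$. Let $u$ range over $[d]=\{1,\dots,d\}$ and its $d$ subsets of size $d-1$. Call $N$ admissible if it is a power of $2^{d(d-1)}$. With $h=N^{-1/|u|}$ and $a\in\{0,\dots,h^{-1}-1\}^u$, put
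$$g_{u,a}(x)=\prod_{j\in u}h^{-1}\zeta(x_j/h-a_j),\qquad \hat Z_{u,a}=N^\nu\!\int g_{u,a}\,I_MY,\qquad Q_u=\frac1N\sum_a\hat Z_{u,a}^2 .$$
Thus each pair $(M,N)$ gives a statistic $Q=(Q_u)\in\mathbb R^{d+1}$.

Let $M_0=\lfloor m/2\rfloor$ and $M_1=n$. Let $N_0,N_1$ be the largest admissible numbers with
$$N_0\le M_0/(\ell L_0),\qquad N_1\le\min\{n/(\ell L_0),\ m(m\rho)^{1/(2\nu)}\}.$$
For $s=0,1$, write $Q^s$ for the statistic given by $(M_s,N_s)$. Let $F^s(\phi)=E_\phi Q^s$, with Jacobian $\dot F^s$. Finally, put
$$k=\Big\lceil\frac1{8(d+1)\rho}\Big\rceil,\qquad t=\Big\lfloor \frac m{4(d+1)k}\Big\rfloor .$$

**Step 1:** *From the first $M_0$ runs, compute $G=I_{M_0}Y$ and a measurable minimizer $\tilde\phi$ of $|Q^0-F^0(\phi)|$ over $\Theta$.*

**Step 2:** *Write a contrast at level $(M_1,N_1)$ as $\hat Z=N_1^\nu\sum_iw_iY_i$. To thin it, draw $i_1,\dots,i_t$ independently with probabilities $|w_i|/\|w\|_1$ and set*
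$$Z^*=N_1^\nu\sum_iw_iG(x_i)+N_1^\nu\frac{\|w\|_1}t\sum_{s=1}^t\operatorname{sign}(w_{i_s})\{Y_{i_s}-G(x_{i_s})\}.$$

**Step 3:** *For each $u$, draw $k$ indices $a$ independently and uniformly. For each draw, multiply two independent thinnings of $\hat Z_{u,a}$. Let $Q_u^*$ be the mean of the $k$ products. The replicate is*
$$T^*=\tilde\phi+\dot F^1(\tilde\phi)^{-1}\{Q^*-F^1(\tilde\phi)\}.$$

A replicate uses at most $M_0+2(d+1)kt\le m$ responses. The draws have finitely many outcomes, whose probabilities depend only on the design. This is therefore a scheme of size $m$.

## 5 Examples

Table 5.1 evaluates the bounds for the three common correlations. The case $\nu=1/2$, $d=9$ has the correlation function and dimension of the data center study in Liu (2014).

Table 5.1: Exponent $\alpha$ needed for subsamples of size $n^\alpha$ to give the full-data rate

| Method | $\nu=1/2$ | $\nu=3/2$ | $\nu=5/2$ |
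|---|---|---|---|
| Averaged MLEs of $\sigma^2$, any plan | 1 | 1 | 1 |
| Nearest-neighbor kriging | 1 | 1 | 1 |
| Section 4 and greedy kriging (sufficient, every $d$) | 0.500 | 0.750 | 0.833 |
| Lower bound $\alpha_9$ | 0.438 | 0.700 | 0.795 |
| Lower bound $\alpha_3$ | 0.250 | 0.500 | 0.625 |

## 6 Discussion

On a fixed region, polynomially small subsamples can replace the full data at the level of convergence rates. To do so, a subsample must spend its runs on a few high-frequency contrasts, even though this makes it a poor estimator by itself.

Three questions remain. First, Theorems 3.1 and 3.3 identify the best exponent valid in all dimensions, but leave a gap of order $1/d$ for fixed $d$. When $d=2$, their parts (a) give only the full-data bounds. Theorem 3.2 shows that some correction of order $1/d$ is unavoidable in Theorem 3.1(a). Second, the factors $n^{o(1)}$ may be large at practical sample sizes, and we make no claim about efficiency constants. Third, subsamples selected using the responses are not covered.

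## 7 Appendix

### 7.1 Lemmas

We begin with standard facts. The spectral density $f_\phi$ of $Y$ satisfies
$$|\partial_\phi^\gamma f_\phi|\le Cf_{\phi'}\qquad(|\gamma|\le2,\ \phi,\phi'\in\Theta).\tag{7.1}$$
For a box $R$, let $\|f\|_R^2=\sum_{\gamma\in\{0,\dots,r\}^d}\int_R|\partial^\gamma f|^2$. Write $\|f\|$ when $R=[0,1]^d$. The reproducing kernel Hilbert space of $Y$ is the tensor product of $d$ copies of $H^r(0,1)$, and its norm is equivalent to $\|\cdot\|$ uniformly on $\Theta$. Hence, for bounded linear functionals $\lambda_1,\dots,\lambda_N$,
$$\|\operatorname{Cov}(\lambda_1Y,\dots,\lambda_NY)\|_{\rm op}\asymp\sup_{\|f\|\le1}\sum_a(\lambda_af)^2.\tag{7.2}$$

Fix a smooth $\chi$ supported in $(-1/2,1/2)$ with $0\le\chi\le1=\chi(0)$. If $\varepsilon\le1$ and the numbers $t_i$ are more than $\varepsilon$ apart, the following bumps have disjoint supports, so
$$\Big\|\sum_ia_i\,\chi\{(x_j-t_i)/\varepsilon\}\Big\|^2\le C\varepsilon^{-2\nu}\sum_ia_i^2.\tag{7.3}$$

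We use two properties of the design.

**(D1)** Any $k$ runs have joint density at most $\{n^k/(n(n-1)\cdots(n-k+1))\}^d\le e^{dk}$.

**(D2)** For a Hilbert-space-valued function $H$, the mean of $H$ over $b$ specified runs has variance at most $2E\|H(x_1)\|^2/b$.

For (D2), consider conditional expectation from one run to another. In one coordinate, this operator fixes constants and has norm at most $1/(n-1)$ on centered functions. Its $d$-fold tensor product has the same properties, which bounds each covariance (compare Stein, 1987).

The first lemma is a local form of the estimate for the construction of Smolyak (1963). Let $P_k$ be the $L_2(0,1)$ projection onto piecewise polynomials of degree below $r$ on dyadic intervals of length $2^{-k}$. Put $\Delta_0=P_0$ and $\Delta_k=P_k-P_{k-1}$. For $J\ge1$, define the orthogonal projection
$$P=\sum_{|\mathbf k|\le J}\Delta_{k_1}\otimes\cdots\otimes\Delta_{k_d},\qquad|\mathbf k|=\sum_jk_j .$$
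Let $R_{\mathbf k}(x)$ be the dyadic box with sides $2^{-k_j}$ that contains $x$.

**Lemma 7.1** *The kernel of $P$ is symmetric, and*
$$|P(x,y)|\le C\sum_{|\mathbf k|\le J}2^{|\mathbf k|}1\{y\in R_{\mathbf k}(x)\},\tag{7.4}$$
$$|f(x)-Pf(x)|^2\le CJ^d2^{-2\nu J}\sum_{J-d\le|\mathbf k|\le J}\|f\|^2_{R_{\mathbf k}(x)}.\tag{7.5}$$
*In particular, $\sup_xP(x,x)$ and the rank of $P$ are at most $CJ^d2^J$.*

Proof: The kernel of $P_k$ is bounded by $C2^k$ and vanishes unless both arguments lie in the same interval. Expanding the differences gives (7.4).

Taylor's formula gives $|(g-P_kg)(t)|\le C2^{-\nu k}\|g^{(r)}\|_{L_2(I)}$, where $I$ is the interval of level $k$ containing $t$. Thus $g\mapsto\Delta_kg(t)$ has norm at most $C2^{-\nu k}$ on $H^r$ of the interval of level $\max(k-1,0)$ containing $t$. Now use the telescoping identity
$$I-P=\sum_{j=1}^d\ \sum_{k_1+\dots+k_{j-1}\le J}\Delta_{k_1}\otimes\cdots\otimes\Delta_{k_{j-1}}\otimes(I-P_{J-k_1-\dots-k_{j-1}})\otimes I\otimes\cdots\otimes I .$$
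Norms of functionals multiply under tensor products. Each term, applied to $f$ at $x$, is therefore bounded by $C2^{-\nu J}\|f\|_{R_{\mathbf k'}(x)}$ for some $\mathbf k'$ with $J-d\le|\mathbf k'|\le J$. Each $\mathbf k'$ occurs a bounded number of times. The Cauchy–Schwarz inequality gives (7.5). □

For $2\le N\le n^4$, take $J=\lceil\log_2N\rceil$. Let $\Gamma_N$ be the orthogonal projection, in the Gaussian space of $Y$, onto the span of the variables $PY(x)$. By Lemma 7.1 and (7.2),
$$\operatorname{rank}\Gamma_N\le\ell^CN,\qquad\sup_x\operatorname{Var}\{(I-\Gamma_N)Y(x)\}\le\ell^CN^{-2\nu}.\tag{7.6}$$

The next lemma corrects residuals with fresh batches of points, an idea from randomized approximation (Krieg, 2019). For independent points, its $L_2$ rate is known (Krieg and Ullrich, 2021). The essential point here is the simultaneous bound on the absolute weights.

**Lemma 7.2** *Let $L_0=\exp(C\sqrt\ell\log\ell)$ with $C$ large, and let $n^{a_0/2}\le M=M_n\le n$. With high probability, there is an operator $I_Mf=\sum_{i\le M}w_i^Mf(x_i)$, depending only on the design, such that*
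$$\sup_x\sum_i|w_i^M(x)|\le L_0,\quad\|f-I_Mf\|_\infty\le L_0M^{-\nu}\|f\|,\quad\|f-I_Mf\|_{L_2}\le L_0M^{-\nu-1/2}\|f\|.$$

Proof: Put $\kappa=e^{\sqrt\ell}$, $b=\lfloor M/\kappa^2\rfloor$, $J=\lfloor\log_2(b/\kappa^2)\rfloor$ and $s_0=\lceil(4r+6)\sqrt\ell\rceil$. For large $n$, we have $s_0b\le M/\kappa$, and both $P(x,x)$ and the rank of $P$ are at most $b/\kappa$.

Split the first $s_0b$ runs into batches of size $b$, with empirical measures $\mu_1,\dots,\mu_{s_0}$. Let $\mu_0$ be Lebesgue measure. Let $A_s$ be the set of points whose coordinates all lie in strata unused before batch $s$. Define
$$W_sf(x)=|A_s|\int P(x,y)f(y)\,d\mu_s(y),\qquad I-I_M=(I-W_{s_0})\cdots(I-W_1).$$
Then $I_Mf$ is a linear function of $f(x_1),\dots,f(x_M)$.

*Stability.* Call batch $s$ regular if $\mu_s(R)\le e^{d+2}|R|$ for every dyadic box of volume at least $2^{-J}$. For a given box, put $k=\lceil e^{d+2}b|R|\rceil\ge\kappa^2$. By (D1), the inequality fails with probability at most $\binom bk(e^d|R|)^k\le e^{-k}$. There are at most $n$ boxes, so all batches are regular with high probability.

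On this event, (7.4) gives $\int|P(x,y)|d\mu_s(y)\le\Lambda:=CJ^d$ for all $x$ and all $s\ge0$. Hence each $W_s$ has norm at most $\Lambda$ for the supremum norm. By symmetry and the Schur test, the same holds for $|f|_*=\max_{s\ge0}\|f\|_{L_2(\mu_s)}$. Thus $I-I_M$ has norm at most $(1+\Lambda)^{s_0}$ for both. This proves the bound on the weights.

Also, (7.5) and regularity give
$$\|f-Pf\|_\infty\le CJ^d2^{-\nu J}\|f\|,\qquad|f-Pf|_*\le CJ^d2^{-(\nu+1/2)J}\|f\|.$$
Since $2^J\ge M/(4\kappa^4)$, the term $(I-I_M)(f-Pf)$ satisfies the two remaining bounds. It remains to treat $(I-I_M)Pf$.

*Contraction.* Condition on the batches before $s$, suppose they are regular, and fix $g$ in the range of $P$. The remaining runs form an LHD on $A_s$, so the conditional mean of $W_sg$ is $P(1_{A_s}g)$.

In each coordinate, the used strata cover a fraction at most $Cs_0b/n\le C/\kappa$ of any dyadic interval of length $2^{-J}$. This follows from regularity for that interval and its neighbors. On such an interval, $g$ is a polynomial of degree below $r$ in that coordinate, so the maximum of $g^2$ is at most $C$ times its mean. Therefore
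$$\|g-P(1_{A_s}g)\|_{L_2}^2\le\int_{A_s^c}g^2\le(C/\kappa)\|g\|_{L_2}^2 .$$
By (D2) for the remaining runs, the conditional variance of $W_sg$ is at most $(2/b)\int g(y)^2P(y,y)dy\le(2/\kappa)\|g\|_{L_2}^2$.

Each factor $I-W_s$ thus preserves the range of $P$ and multiplies the expected squared norm by at most $C/\kappa$. Iterate, and sum over an orthonormal basis of that range. This gives
$$E\big[\|(I-I_M)P\|_{\rm HS}^2\,1\{\text{all batches regular}\}\big]\le n(C/\kappa)^{s_0}\le n^{-2r-2}.$$
With high probability, $\|(I-I_M)Pf\|_{L_2}\le n^{-r-1/2}\|f\|$ for all $f$. On the range of $P$ we have $\|g\|_\infty\le\sqrt n\|g\|_{L_2}$, which completes the proof. □

The lower bounds use the following property of small sets. Sort the points of $S$ in coordinate $j$, and let $c_j(S,\varepsilon)$ count the gaps between consecutive points that have length at most $\varepsilon$. The longer gaps divide $S$ into $|S|-c_j(S,\varepsilon)$ clusters. Put
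$$\varepsilon_p=\ell^{-2}m^{-1}(m/n)^{p/d},\qquad p=1,2 .$$

**Lemma 7.3** *With high probability, for $p=1,2$, every $S\subset\{0,\dots,n\}$ with $|S|\le m+1$ satisfies $\sum_jc_j(S,\varepsilon_p)\le(d/p-1/\ell)|S|$.*

Proof: Put $\beta=d/p-1/\ell$, $\varepsilon=\varepsilon_p$ and $k=|S|$. Then $k\varepsilon\le1$. For $k$ independent uniform points, any $s$ specified gaps have joint density at most $k^s$. There are at most $2^{dk}$ sets of gaps. By (D1), which also holds with $x_0$ included, a given $S$ fails with probability at most $(2e)^{dk}(k\varepsilon)^{\beta k}$.

The total failure probability is therefore at most $\sum_{1\le k\le m+1}\{C(n/k)(k\varepsilon)^\beta\}^k$. Since $\beta\ge1-1/\ell$,
$$(n/k)(k\varepsilon)^\beta\le C(n/m)(m\varepsilon)^\beta=C\ell^{-2\beta}(n/m)^{p/(d\ell)}\le C/\ell .$$
The sum tends to zero. □

Let $\Pi_S$ be the orthogonal projection onto the span of $Y_S$, and let $\Sigma_S=\operatorname{Cov}(Y_S)$. Let $G_S$ be the covariance matrix of the residuals $(I-\Gamma_N)Y_i$, $i\in S$. Then
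$$\|(I-\Gamma_N)\Pi_S\|_{\rm HS}^2=\operatorname{tr}(\Sigma_S^{-1}G_S).\tag{7.7}$$
The next lemma adapts the expander argument of Berinde et al. (2008) and combines it with the little Grothendieck inequality (see Nesterov, 1998).

**Lemma 7.4** *On the event of Lemma 7.3, every $S\subset\{0,\dots,n\}$ with $|S|\le m+1$ satisfies*
$$\operatorname{Var}\Big\{\sum_{i\in S}w_iY(x_i)\Big\}\ge c\,\ell^{-2}m^{-1}\varepsilon_2^{2\nu}\|w\|_1^2\quad\text{for all }w,\tag{7.8}$$
$$\|(I-\Gamma_N)\Pi_S\|_{\rm HS}^2\le\ell^Cm(N\varepsilon_2)^{-2\nu}\quad\text{for }2\le N\le n^4.\tag{7.9}$$

Proof: Order $S$ by decreasing $|w_i|$. Call $(i,j)$ crowded if an earlier point is within $\varepsilon_2$ of $x_i$ in coordinate $j$. Let $b_i$ be the number of such $j$.

Consider the first $k$ points. The earliest member of each of their clusters is not crowded. Lemma 7.3 therefore gives $\sum_{i\le k}(d-2b_i)\ge2k/\ell$ for every $k$. Define
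$$f(x)=\sum_{j=1}^d\ \sum_{i:\,(i,j)\text{ not crowded}}\operatorname{sign}(w_i)\,\chi\{(x_j-x_{ij})/\varepsilon_2\}.$$
The centers in each inner sum are more than $\varepsilon_2$ apart. That sum is bounded by one in absolute value, and it equals $\operatorname{sign}(w_i)$ at $x_i$ when $(i,j)$ is not crowded. Summation by parts gives
$$\sum_iw_if(x_i)\ge\sum_i|w_i|(d-2b_i)\ge2\|w\|_1/\ell .$$
By (7.3), $\|f\|^2\le Cm\varepsilon_2^{-2\nu}$. Now (7.2) gives (7.8).

It follows that every sign vector $s$ satisfies
$$s^T\Sigma_S^{-1}s=\sup_w\frac{(s^Tw)^2}{w^T\Sigma_Sw}\le C\ell^2m\varepsilon_2^{-2\nu}.$$
By (7.6), the diagonal entries of $G_S$ are at most $\gamma=\ell^CN^{-2\nu}$. Raising them to $\gamma$ gives a correlation matrix $H$ with $G_S\preceq\gamma H$. Let $s$ be the sign vector of an $N(0,H)$ variable. Then $Ess^T=(2/\pi)\arcsin H$, taken entrywise. The power series of $\arcsin$ and the Schur product theorem give $Ess^T\succeq(2/\pi)H$. Hence $\operatorname{tr}(\Sigma_S^{-1}G_S)\le(\pi/2)\gamma\,Es^T\Sigma_S^{-1}s$, which proves (7.9). □

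### 7.2 Proof of Theorem 3.1

**Part (a).** Let $\mathcal R$ be the risk, and let $\delta$ be the side length of $\Theta$ in direction $j$. We may assume $\sqrt{\mathcal R}\le\delta/4$, since otherwise the bound is trivial. Then $E_\phi\bar T$ increases by at least $\delta/2$ across $\Theta$ in that direction. So $\partial_jE_\phi\bar T\ge1/2$ at some $\phi$, which we now fix. Differentiation under the integral is valid because the Gaussian model is smooth and nondegenerate and each $T_b$ has bounded second moments.

Let $\xi$ be a standard Gaussian vector spanning the data and the range of $\Gamma_N$, where $N$ is chosen below. The score of the full data is $(\xi^TD\xi-\operatorname{tr}D)/2$. Here $D$ has rank at most $n$, and $\|D\|_{\rm op}\le C$ by (7.1). Put
$$A_b=\tfrac12E\{(T_b-ET_b)\xi\xi^T\},\qquad A=\sum_bp_bA_b .$$
Then $\operatorname{tr}(AD)=\partial_jE_\phi\bar T\ge1/2$. Since $T_b$ depends only on $Y_{S_b}$, we have $A_b=A_b\Pi_{S_b}$.

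The Cauchy–Schwarz inequality for $\operatorname{Cov}(T_b,\xi^TA_b\xi)$ gives $2\|A_b\|_{\rm HS}^2\le\operatorname{Var}T_b$. Likewise $2\|A\|_{\rm HS}^2\le\mathcal R$. In particular $1/2\le C\sqrt{n\mathcal R}$, so $\mathcal R\ge c/n$.

Next, (7.6) and (7.9) give
$$\begin{aligned}\frac12&\le\operatorname{tr}(A\Gamma_ND)+\sum_bp_b\operatorname{tr}\{A_b\Pi_{S_b}(I-\Gamma_N)D\}\\&\le(\ell^CN\mathcal R)^{1/2}+\{\ell^C\rho m(N\varepsilon_2)^{-2\nu}\}^{1/2}.\end{aligned}$$
Take $N=\ell^{C'}(m\rho)^{1/(2\nu)}/\varepsilon_2$, with $C'$ so large that the last term is at most $1/4$. For large $n$, this $N$ lies in $[2,n^4]$. We obtain $\mathcal R\ge\ell^{-C}/N$, which proves (a).

**Part (b).** We work on the event of Lemma 7.2 for $M_0$ and $M_1$. All bounds are uniform on $\Theta$.

*Exact contrasts.* Let $Z_{u,a}=N^\nu\int g_{u,a}Y$. Integrating by parts $r$ times in each coordinate of $u$ gives $|N^\nu\int g_{u,a}f|\le C\|f\|_{R_a}$, where the $R_a$ are the disjoint supporting boxes. By (7.2), the covariance matrix of $(Z_{u,a})_a$ has bounded operator norm.

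The variance of $Z_{u,a}$ is $\sigma^2$ times a product over coordinates. A coordinate $j\in u$ contributes
$$c_r\theta_j^{2\nu}\int|\hat\zeta(\omega)|^2(h^2\theta_j^2+\omega^2)^{-r}d\omega .$$
This converges to $c_*\theta_j^{2\nu}$ with $0<c_*<\infty$, because $|\hat\zeta(\omega)|\le C|\omega|^r$. A coordinate $j\notin u$ contributes $\tau(\theta_j)=\int_0^1\!\int_0^1\psi_{\theta_j}(s-s')\,ds\,ds'$. Thus, as $N\to\infty$,
$$\operatorname{Var}Z_{u,a}\to F_u(\phi)=\sigma^2\prod_{j\in u}c_*\theta_j^{2\nu}\prod_{j\notin u}\tau(\theta_j).$$
The function $\tau$ is smooth, positive and decreasing. Hence $F_{[d]}/F_{[d]\setminus\{j\}}=c_*\theta_j^{2\nu}/\tau(\theta_j)$ has a positive derivative in $\theta_j$. These ratios determine $\theta$, and $F_{[d]}$ then determines $\sigma^2$. By compactness, $|F(\phi)-F(\phi')|\ge c|\phi-\phi'|$.

*Reconstructed contrasts.* For fixed $u$, the $g_{u,a}$ have disjoint supports and squared $L_2$ norms at most $CN$. For $(M,N)=(M_s,N_s)$, Lemma 7.2 gives
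$$\sum_a\Big\{N^\nu\!\int g_{u,a}(f-I_Mf)\Big\}^2\le CL_0^2(N/M)^{2\nu+1}\|f\|^2\le C\ell^{-2}\|f\|^2 .$$
By (7.2), the covariance matrix of $(\hat Z_{u,a}-Z_{u,a})_a$ has operator norm $o(1)$. Consequently $F^s\to F$ uniformly, and the covariance matrix of $(\hat Z_{u,a})_a$ has bounded operator norm. The moment formulas for Gaussian quadratic forms give
$$E|Q^s-F^s(\phi)|^2\le C/N_s,\qquad E|Q^s-F^s(\phi)|^4\le C/N_s^2 .$$

By (7.1), the second derivatives of $F^s$ are bounded. The convergence $F^s\to F$ therefore holds in $C^1(\Theta)$. For large $n$, it follows that $|F^s(\phi)-F^s(\phi')|\ge c|\phi-\phi'|$ and that $\dot F^s$ has a bounded inverse. In particular, $|\tilde\phi-\phi|\le C|Q^0-F^0(\phi)|$, and so $E|\tilde\phi-\phi|^4\le L/m^2$.

*Risk of the average.* Let $E^*$ denote expectation over the draws. We have $E^*Z^*=\hat Z$, and the two thinnings are independent. Hence $E^*Q^*=Q^1$. Taylor's formula gives
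$$|\bar T-\phi|\le C|Q^1-F^1(\phi)|+C|\tilde\phi-\phi|^2 .$$
Since $\rho\le1$ and $\nu\ge1/2$, we have $N_1\le m^2$. Thus $E|\bar T-\phi|^2\le L/N_1$, which is the stated risk.

*Replicate risk.* Step 2 is Maurey's sampling argument (Pisier, 1981) with a control variate, in the spirit of Makovoz (1996). Since $\int|g_{u,a}|\le C$, the weights satisfy $\|w\|_1\le CL_0$. Also $t\ge cm\rho$ and $k\ge c/\rho$. By Lemma 7.2 and (7.2),
$$EE^*(Z^*-\hat Z)^2\le\frac{N_1^{2\nu}\|w\|_1^2}t\sup_x\operatorname{Var}\{Y(x)-G(x)\}\le\frac{L(N_1/m)^{2\nu}}{m\rho}\le L .$$
Thus $E^*Z^{*2}$ is a nonnegative Gaussian quadratic form with mean at most $L$. Its second moment is at most three times its squared mean.

Given the data, the $k$ products in Step 3 are independent and identically distributed. Therefore
$$EE^*(Q_u^*-Q_u^1)^2\le k^{-1}\max_aE(E^*Z_{u,a}^{*2})^2\le L\rho .$$
It follows that $EE^*|T^*-\phi|^2\le L\rho+L/N_1\le L\rho$, because $1/N_1\le L/m\le L\rho$. □

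### 7.3 Proof of Theorem 3.2

The variance of the average is $2\sigma^4\|A\|_{\rm HS}^2$, where now $A=\sum_bp_b\Pi_{S_b}/|S_b|$.

We first prove a general bound. Let $n^{-2}\le\varepsilon\le1$. Suppose that subsamples of total probability at least $1/2$ each contain a subset $S'$, with $|S'|\ge\delta|S_b|$, whose points are more than $\varepsilon$ apart in one coordinate. We claim that
$$\|A\|_{\rm HS}^2\ge\ell^{-C}\delta^2\varepsilon.\tag{7.10}$$
Indeed, (7.2) and (7.3) give $\Sigma_{S'}\succeq c\varepsilon^{2\nu}I$. Take $N=\ell^{C'}/\varepsilon$ with $C'$ large. By (7.6) and (7.7), $\operatorname{tr}\{(I-\Gamma_N)\Pi_{S'}\}\le|S'|/2$. Hence $\operatorname{tr}(\Gamma_N\Pi_{S_b})\ge|S'|/2$, and $\operatorname{tr}(\Gamma_NA)\ge\delta/4$. The claim follows from $\operatorname{tr}(\Gamma_NA)^2\le\|A\|^2_{\rm HS}\operatorname{rank}\Gamma_N$.

**Part (a), lower bound.** By Lemma 7.3 with $p=1$, every subsample has at least $|S_b|/(d\ell)$ clusters in some coordinate. Choose one point from each cluster, and apply (7.10) with $\varepsilon=\varepsilon_1$ and $\delta=1/(d\ell)$. This gives the second term of the bound.

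Every $Y_i$ has correlation at least $c$ with $Y(0)$. The quadratic form of $A$ at $Y(0)/\sigma$ is therefore at least $c/m$, which gives the first term.

**Part (a), upper bound.** Divide the region into $q^d$ equal cubes, with $q=\lceil(2n/m)^{1/d}\rceil$. The expected count per cube is $\lambda=n/q^d\in[cm,m/2]$. By (D2) and the inequalities of Chebyshev and Markov, with high probability at least half of the cubes contain between $\lambda/2$ and $2\lambda$ runs. Give these cubes equal probabilities.

For $s\ge s'$, the function $\psi_\theta(s-s')$ is a sum of $r$ products of a function of $s$ and a function of $s'$. If two cubes occupy different intervals in every coordinate, their cross-covariance matrix thus has rank at most $r^d$. In that case $\operatorname{tr}(\Pi_S\Pi_{S'})\le r^d$. The other pairs have total probability at most $C/q$, and for them the trace is at most $m$. Hence $\|A\|_{\rm HS}^2\le Cm^{-2}(1+m/q)$, as required.

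**Part (b).** Fix an arrangement of the $q$ blocks. By (D2), its subsample has at least $m/2$ runs with probability $1-o(1)$. Every section of the union of blocks at a fixed first coordinate has volume $m/n$. By (D1), the expected number of pairs in the subsample whose first coordinates are within $1/(\ell m)$ is therefore at most $Cm/\ell$.

With probability $1-o(1)$, deleting these pairs leaves at least half of the subsample. By Markov's inequality, with high probability this holds for at least half of all arrangements. Apply (7.10) with $\delta=1/2$ and $\varepsilon=1/(\ell m)$. □

### 7.4 Proof of Theorem 3.3 and Corollary 3.1

By (7.2) and (7.3), for $\varepsilon\le1$,
$$v(S)\ge c\varepsilon^{2\nu}\quad\text{if }|x_{i1}-x_{01}|>\varepsilon\text{ for all }i\in S.\tag{7.11}$$

**Part (a).** With probability at least $1-2/\ell$, (7.11) applies to the full design with $\varepsilon=1/(n\ell)$. This gives the first term. For the second, apply (7.8) to the kriging error, in which $Y(x_0)$ has weight one.

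**Part (b).** We use the standard recursion for greedy approximation (Barron et al., 2008). By Lemma 7.2, the error $Y(x_0)-I_nY(x_0)$ has variance $\eta^2\le Ln^{-2\nu}$. Once $S$ contains the first $M_0$ runs, the same lemma gives $\operatorname{Var}(Y_i\mid Y_S)\le\gamma:=CL_0^2m^{-2\nu}$ for every $i$.

Let $R$ be the current kriging error, with variance $v$. Then
$$v=\operatorname{Cov}\{R,Y(x_0)\}\le L_0\max_i|\operatorname{Cov}(R,Y_i)|+\eta\sqrt v .$$
If $v>4\eta^2$, some run has $|\operatorname{Cov}(R,Y_i)|\ge v/(2L_0)$. Adding it lowers $v$ by at least $v^2/(4L_0^2\gamma)$. The greedy step therefore raises $1/v$ by at least $1/(4L_0^2\gamma)$. After $M_0$ steps, $v\le\max\{4\eta^2,\ 4L_0^2\gamma/M_0\}$.

**Part (c).** Put $R_n=\ell(m/n)^{1/d}$. With high probability, the $m$ nearest neighbors are within $R_n$ of $x_0$ in every coordinate. This is trivial if $R_n\ge1$. Otherwise it follows from (D2), because the ball of radius $R_n$ has expected count at least $c\ell^dm$.

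Let $\varepsilon=\ell^{-d}m^{-1}(m/n)^{1/d}$. The expected number of runs in this box with $|x_{i1}-x_{01}|\le\varepsilon$ is at most $Cn\varepsilon R_n^{d-1}=C/\ell$. Now apply (7.11). □

**Proof of Corollary 3.1.** Let $v_i$ be the variance of $Y_i$ given its conditioning set, and let $\Sigma$ be the covariance matrix of the data. Taking expectations of the two log densities gives
$$2\,\mathrm{KL}(P_\phi\|\hat P)=\sum_i\log v_i-\log\det\Sigma .$$
Since $\alpha<\alpha_d$, (7.8) with $m=n^\alpha$ gives $v_i\ge n^{-2\nu+\delta}$ for some $\delta>0$ and all $i$.

Take $M=\lceil n/\ell\rceil$, and expand the determinant as a product of conditional variances in the original order. Lemma 7.2 gives
$$\log\det\Sigma\le CM+(n-M)\log(LM^{-2\nu})=-\{2\nu-o(1)\}\,n\log n .$$
The result follows. □

## Bibliography

Bachoc, F., Bevilacqua, M., and Velandia, D. (2019), "Composite likelihood estimation for a Gaussian process under fixed domain asymptotics," *Journal of Multivariate Analysis*, 174, 104534.

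Barron, A. R., Cohen, A., Dahmen, W., and DeVore, R. A. (2008), "Approximation and learning by greedy algorithms," *The Annals of Statistics*, 36, 64–94.

Berinde, R., Gilbert, A. C., Indyk, P., Karloff, H., and Strauss, M. J. (2008), "Combining geometry and combinatorics: a unified approach to sparse signal recovery," *46th Allerton Conference*.

Gramacy, R. B. and Apley, D. W. (2015), "Local Gaussian process approximation for large computer experiments," *Journal of Computational and Graphical Statistics*, 24, 561–578.

He, L. and Hung, Y. (2022), "Gaussian process prediction using design-based subsampling," *Statistica Sinica*, 32.

Huan, S., Guinness, J., Katzfuss, M., Owhadi, H., and Schäfer, F. (2023), "Sparse inverse Cholesky factorization of dense kernel matrices by greedy conditional selection," arXiv:2307.11648.

Kang, M., Schäfer, F., Guinness, J., and Katzfuss, M. (2024), "Asymptotic properties of Vecchia approximation for Gaussian processes," arXiv:2401.15813.

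Krieg, D. (2019), "Optimal Monte Carlo methods for $L^2$-approximation," *Constructive Approximation*, 49, 385–403.

Krieg, D. and Ullrich, M. (2021), "Function values are enough for $L_2$-approximation," *Foundations of Computational Mathematics*, 21, 1141–1151.

Liu, Y. (2014), *Recent Advances in Computer Experiment Modeling*, Ph.D. dissertation, Rutgers University.

Loh, W.-L. (2005), "Fixed-domain asymptotics for a subclass of Matérn-type Gaussian random fields," *The Annals of Statistics*, 33, 2344–2394.

Makovoz, Y. (1996), "Random approximants and neural networks," *Journal of Approximation Theory*, 85, 98–109.

McKay, M. D., Beckman, R. J., and Conover, W. J. (1979), "A comparison of three methods for selecting values of input variables in the analysis of output from a computer code," *Technometrics*, 21, 239–245.

Nesterov, Y. (1998), "Semidefinite relaxation and nonconvex quadratic optimization," *Optimization Methods and Software*, 9, 141–160.

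Pisier, G. (1981), "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Schäfer, F., Katzfuss, M., and Owhadi, H. (2021), "Sparse Cholesky factorization by Kullback–Leibler minimization," *SIAM Journal on Scientific Computing*, 43, A2019–A2046.

Smolyak, S. A. (1963), "Quadrature and interpolation formulas for tensor products of certain classes of functions," *Soviet Mathematics Doklady*, 4, 240–243.

Stein, M. L. (1987), "Large sample properties of simulations using Latin hypercube sampling," *Technometrics*, 29, 143–151.

Stein, M. L. (2011), "When does the screening effect hold?" *The Annals of Statistics*, 39, 2795–2819.

Sun, F., Gramacy, R. B., Haaland, B., Lawrence, E., and Walker, A. (2019), "Emulating satellite drag from large simulation experiments," *SIAM/ASA Journal on Uncertainty Quantification*, 7, 720–759.

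Vakayil, A. and Joseph, V. R. (2024), "A global-local approximation framework for large-scale Gaussian process modeling," *Technometrics*, 66.

van der Vaart, A. (1996), "Maximum likelihood estimation under a spatial sampling scheme," *The Annals of Statistics*, 24, 2049–2057.

Vecchia, A. V. (1988), "Estimation and model identification for continuous spatial processes," *Journal of the Royal Statistical Society, Series B*, 50, 297–312.

Ying, Z. (1993), "Maximum likelihood estimation of parameters under a spatial sampling scheme," *The Annals of Statistics*, 21, 1567–1590.

Zhao, Y., Amemiya, Y., and Hung, Y. (2018), "Efficient Gaussian process modeling using experimental design-based subagging," *Statistica Sinica*, 28, 1459–1479.
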